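# The Price of Pruning Isomorphic Configurations Independently of the Search Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A configurator that builds tree-shaped products one object at a time can avoid isomorphic copies by rejecting some of the ordered trees it meets. We ask how many trees such a filter must accept if it sees only the current tree and has to preserve the completeness of every complete, isomorphism-invariant generation procedure. We answer this for catalogs made of a chain of $p$ types, the last of which has $d$ leaf types, with $p,d$ fixed, unrestricted cardinalities and at most $n$ objects. For $d=1$ and $p\ge3$, the optimum is $M^{4+o(1)}$, where $M$ is the number of isomorphism classes. For $p,d\ge2$, its logarithm has the same order as the logarithm of the number of classes with $2d$ leaf types. The lower bounds hold whatever the cost of the test. For $p=2$, a linear time test meets them up to a logarithmic factor in the exponent.

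## 1 Introduction

A configurator assembles a product from the parts of a catalog: a PC receives mainboards, and each mainboard receives processors and disks. The composition relations make the product a tree, which the search builds leaf by leaf. The order of the children of a node means nothing to the user, so one product appears in the search space as many isomorphic copies.

Grandcolas, Henocque and Prcovic [5] represent these structures by ordered trees called T-trees. They select a canonical T-tree in each isomorphism class and prove that each can be built through canonical T-trees only. They infer that their canonicity test can be added to any complete enumeration procedure. This holds for a procedure that tries every extension, but a five-node example in Section 2 shows that it fails in general. It raises the question of how much a filter *can* prune if it has to suit every procedure.

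Later work lowers the cost of the test to linear time [8] and designs search procedures with polynomial time pruning for more general structures [7]. There, as in orderly generation [12] and canonical augmentation [10], the test and the procedure are designed together.

Conflicts between symmetry breaking constraints and branching heuristics are well known [9]. Anders, Brenner and Rattan [1] give linear size complete symmetry breaking predicates for automorphism groups of trees, and complexity barriers for other groups. Such predicates select among finished solutions. They do not require intermediate objects to be representatives themselves.

The closest lower bounds we know concern task allocation. Su, Su, Dornhaus and Lynch [15] show that, with at least two positions and three letters, one arrangement per multiset cannot follow all unit changes of the multiset by changing a single position. We borrow their observation that the only holder of a letter is forced to move. Subsequent work [16, 3] keeps one arrangement per multiset and bounds the number of positions that change. Here one position changes at a time, objects only grow, and we bound the number of arrangements.

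We determine this number for catalogs formed of a fixed chain of types ending in $d$ leaf types, with unrestricted cardinalities and at most $n$ objects (Theorem 1).

- With one leaf type and height at least three, the best filter accepts $M^{4+o(1)}$ trees, where $M$ is the number of canonical trees.
- With $d\ge2$ leaf types and height at least two, independence from the procedure has the effect of doubling $d$. The PC above has $\exp(\Theta(n))$ T-trees, of which $\exp(\Theta(n^{2/3}))$ are canonical. The best filter accepts $\exp(\Theta(n^{4/5}))$.

We know of no earlier bounds on this quantity. The results concern filters applied to every intermediate tree, as in [5]. They do not constrain methods that reorder the tree or remember the states already visited.

Section 2 defines procedures and filters. Section 3 forces a filter to accept isomorphic trees, and Section 4 constructs matching filters. Section 5 gives a linear time test for height two. Section 6 derives the counts, and Section 7 concludes.

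## 2 Structural problems, and generation procedures

**Definition 1 (the problem $\Pi(p,d)$).** The types are $T_0,\dots,T_{p-1}$ and $L_1,\dots,L_d$. The root has type $T_0$. An object of type $T_i$, $i<p-1$, has any number of children of type $T_{i+1}$. An object of type $T_{p-1}$ has any number of children of each leaf type $L_j$. A *T-tree*, or simply a tree, is such a structure with the children of each node ordered and grouped by type. Its *size* $|x|$ is its number of nodes, and its *class* is its isomorphism class.

A tree of $\Pi(1,d)$ is a vector of $\mathbb N^d$. A tree of $\Pi(p+1,d)$ is a word of trees of $\Pi(p,d)$, called its *components*, and its class is the multiset of their classes. The PC is $\Pi(2,2)$. The family counted in [5] is $\Pi(p,1)$ with bounded cardinalities, to which we return in Corollary 2.

A *unit extension* adds one childless node, at any place among its siblings of the same type. The *state graph* $G_n$ has the trees of size at most $n$ as vertices and the unit extensions as edges.

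**Definition 2 (procedure, safe filter).** A *procedure* is a set of edges of $G_n$, those it may explore. It is *invariant* if membership of an edge depends only on the classes of its ends. It is *complete* if it contains a path from the one-node tree to every class.

A *filter* is a set $F$ of vertices, the accepted trees. It is *safe* if every complete invariant procedure reaches every class by a path inside $F$.

We write $M_{p,d}(n)$ for the number of classes of $G_n$, and $U_{p,d}(n)$ for the least cardinality of a safe filter. Clearly $U\ge M$.

The canonical trees of [5] do not form a safe filter. In $\Pi(2,2)$ they are the lexicographically sorted words of pairs (processors, disks). Consider the complete invariant procedure that installs the mainboards first, then the disks, then the processors. It reaches the class $\{(0,1),(1,0)\}$ only from the class $\{(0,0),(0,1)\}$. The canonical tree $\langle(0,0),(0,1)\rangle$ must then become $\langle(1,0),(0,1)\rangle$, which is rejected.

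**Definition 3 (segment, history).** A *segment* is the sequence of classes along a path of the state graph. Any path with this sequence of classes is a *realization* of the segment. A *history* is a segment starting at the one-node class.

Unit extensions can be transported along isomorphisms. Hence a segment has a realization starting at any tree of its first class, and segments can be concatenated.

**Proposition 1.** *A filter is safe iff it contains a realization of every history of $G_n$.*

*Proof.* An invariant procedure that contains one realization of a history contains them all. The condition is therefore sufficient.

Conversely, take a history $a_1,\dots,a_m$. Let the procedure consist of all edges except those that enter some $a_{t+1}$ from outside $a_t$. It is invariant. Every tree with more than one node keeps an incoming edge, so it is complete. Each of its paths from the one-node tree to $a_m$ realizes the history. ∎

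Throughout, $p$ and $d$ are fixed, and $\ln_j$ is the $j$ times iterated logarithm. We set $c=\pi\sqrt{2/3}$ and use the classical estimates [6, 2] for the number $P(m)$ of partitions of $m$:
$$P(m)\le e^{c\sqrt m},\qquad \ln P(m)=c\sqrt m-O(\ln m).$$

## 3 Unavoidable isomorphisms

### 3.1 Ladders

We look for many histories that can be told apart from a few trees of any realization.

**Definition 4 (ladder).** A set of segments from a class $a$ to a class $b$ is *separated* if no two of them have realizations with the same first tree and the same last tree. A *ladder* of length $R$ and width $w$ consists of classes $a_0,\dots,a_R$ of strictly increasing sizes and, for $1\le j\le R$, a separated set $H_j$ of $w$ segments from $a_{j-1}$ to $a_j$. Its *size* is that of $a_R$.

**Proposition 2.** *If $G_n$ contains a ladder of length $R$ and width $w$, every safe filter accepts at least $w^{R/(R+1)}$ trees of one of its classes.*

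*Proof.* Fix a history ending at $a_0$, and continue it by one segment of each $H_j$. Each of these $w^R$ histories has a realization in the filter $F$. By separation, its trees in $a_0,\dots,a_R$ determine the history. Thus $\prod_{j=0}^R|F\cap a_j|\ge w^R$. ∎

Let $h_1,\dots,h_K$ be segments of $\Pi(p,d)$. We write $h_1*\dots*h_K$ for the segment of $\Pi(p+1,d)$ that starts at the multiset of their first classes, advances one element along $h_1$, then one along $h_2$, and so on.

**Proposition 3.** *Suppose that the first classes, the interior classes and the last classes of the $h_i$ form three disjoint sets. If $h_1*\dots*h_K$ has a realization from $x$ to $y$, there is a permutation $\sigma$ such that each $h_i$ has a realization from component $\sigma(i)$ of $x$ to component $\sigma(i)$ of $y$.*

*Proof.* The number of components is constant, so each step extends the component in one position. The change in the multiset determines the old and new classes of that component.

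The first step of $h_i$ acts on a position $\sigma(i)$ holding a first class. This position has not been used, since used positions hold last classes. Each later step of $h_i$ acts on a position holding an interior class, and $\sigma(i)$ is the only such position. ∎

### 3.2 Several leaf types

**Proposition 4.** *Let $d\ge2$ and let $s\ge2$ be even. Then $\Pi(2,d)$ has a ladder of length $1$, size at most $4ds^{2d+1}$ and width at least $3^{s^{2d}/4}$.*

*Proof.* Let $A=\{0,2,\dots,2s-2\}^d$, $A'=A+(2s,\dots,2s)$ and $q=s^d$. Join each $u\in A$ to each $v\in A'$ by the following segment of $\Pi(1,d)$:

1. raise the first coordinate by one;
2. raise the second coordinate to $v_2-1$, and coordinates $3,\dots,d$ to their final values;
3. raise the first coordinate to $v_1$;
4. raise the second coordinate by one.

Every interior vector has an odd coordinate, so it lies outside $A\cup A'$.

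Let $a_0$ contain $q$ copies of each element of $A$, and let $a_1$ contain $q$ copies of each element of $A'$. The size of $a_1$ is at most $1+q^2(1+d(4s-2))\le4ds^{2d+1}$.

Take a matrix $X\in\mathbb N^{A\times A'}$ whose rows and columns all sum to $q$. Form the $*$-product, in any order, of $X_{uv}$ copies of the segment from $u$ to $v$, over all $u,v$. By Proposition 3, in any realization exactly $X_{uv}$ positions start at $u$ and end at $v$. The products associated with distinct matrices are therefore separated.

To obtain $3^{q^2/4}$ matrices, cut the all-ones matrix into $2\times2$ blocks, and add to each block $-1$, $0$ or $1$ times $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. ∎

### 3.3 A single leaf type

**Proposition 5.** *Fix $R\ge1$ and $0<\varepsilon<c$. For all large $m$ and every $K$ with $1\le K\le e^{(c-\varepsilon)\sqrt m}$, the problem $\Pi(3,1)$ has a ladder of length $R$ and width $K!$ whose classes have $K$ components, each of size at most $(1+\varepsilon)m$.*

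*Proof.* Put $r=\lceil m^{3/5}\rceil$ and $b=\lceil m^{1/5}\rceil$. Subtracting one from every part shows that the number of partitions of $m$ with more than $r$ parts is at most
$$m\,e^{c\sqrt{m-r}}\le m\,e^{c\sqrt m-cm^{1/10}/2}=o(P(m)).$$
Write the other partitions as $\lambda_1\ge\dots\ge\lambda_r\ge0$. The rounded sequence $(\lfloor\lambda_i/b\rfloor)_i$ is a partition of an integer at most $m^{4/5}$, so it takes $e^{O(m^{2/5})}$ values. For large $m$, some set $A$ of $K$ partitions therefore shares one rounded sequence. Then $\lambda_i<\mu_i+b$ for all $\lambda,\mu\in A$ and all $i$.

For $\lambda\in A$ and $0\le j\le R$, let $\lambda^{(j)}$ be the class of $\Pi(2,1)$ with $r$ components, the $i$-th of which has $\lambda_i+jb$ leaves. Its size is $1+r+m+jbr=(1+o(1))m$, and does not depend on $\lambda$. By the inequality above, there is a segment from $\lambda^{(j-1)}$ to $\mu^{(j)}$ for all $\lambda,\mu\in A$.

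Let $a_j=\{\lambda^{(j)}:\lambda\in A\}$. For each permutation $\rho$ of $A$, put in $H_j$ a $*$-product of segments from $\lambda^{(j-1)}$ to $\rho(\lambda)^{(j)}$, $\lambda\in A$. First, interior and last classes differ in size, so Proposition 3 applies. It shows that the two ends of a realization determine $\rho$. ∎

### 3.4 Adding a level

**Proposition 6.** *If $\Pi(p,d)$ has a ladder of length $R$, size $m$ and width $w$, and $1\le K\le w$, then $\Pi(p+1,d)$ has a ladder of length $R$, size $1+Km$ and width $\binom wK$.*

*Proof.* The new class of index $j$ consists of $K$ copies of $a_j$. For each $K$-element subset of $H_j$, take the $*$-product of its members. Proposition 3 applies, again because of the sizes. In any realization, each position joins the two ends of a realization of a member of the subset. Since $H_j$ is separated, these ends identify the member. The ends of the whole realization thus identify the subset. ∎

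## 4 Filtering T-trees

### 4.1 Coding paths by words

**Definition 5 (walk, pair type).** Let $Q$ be an alphabet containing a blank $\bot$. A *walk* is a sequence $z_0,z_1,\dots$ of words of $Q^K$, starting at the blank word, in which consecutive words differ in at most one position. Two walks are *equivalent* if at each time their words have the same multiset of letters.

The *pair type* $\tau(x,y)$ of two words is the multiset of pairs $(x[i],y[i])$. Its *moving part* is the sub-multiset of pairs of distinct letters.

A path of $\Pi(p+1,d)$ is coded by a walk whose letters are trees of $\Pi(p,d)$. Blanks stand for absent components, and erasing them gives back the path. Equivalent walks replace the same letter by the same letter at each step, so they code realizations of the same history.

We shall use the following *exchange property*. If $\tau(x,y)=\tau(z_s,z_t)$, some permutation of the positions maps $(z_s,z_t)$ to $(x,y)$. Applying it to $z_s,\dots,z_t$ joins $x$ to $y$ with the same multiset at each time.

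### 4.2 Trees of height two

**Proposition 7.** *In $\Pi(2,1)$ the sorted words form a safe filter. Hence $U_{2,1}=M_{2,1}$.*

*Proof.* A tree is a word of integers. Insert each new $0$ at the front. When some value is to be incremented, increment its last occurrence. The word remains nondecreasing. ∎

A *run* of a word is a maximal block of equal consecutive letters. The next proof bisects time, as in Savitch's theorem [13]. Its bound on runs uses the support reduction argument of Eisenbrand and Shmonin [4].

**Proposition 8.** *The problem $\Pi(2,d)$ has a safe filter of cardinality $\exp(O(n^{2d/(2d+1)}))$, all of whose trees have $O(n^{2d/(2d+1)})$ runs.*

*Proof.* The alphabet is $\mathbb N^d\cup\{\bot\}$, ordered coordinatewise with $\bot$ least. We write $|u|$ for the size of $u$ as a tree, and set $|\bot|=0$.

*Moving parts.* For $1\le\ell\le2n$, let $D(\ell)$ count the multisets of pairs $u<v$ with $\sum|u|\le n$ and $\sum(|v|-|u|)\le\ell$. It bounds the number of possible moving parts over $\ell$ steps. For all $\alpha,\beta>0$, the generating function of these multisets gives
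$$\ln D(\ell)\le\alpha n+\beta\ell+\sum_{j\ge1}\frac1j\sum_{u<v}e^{-j\alpha|u|-j\beta(|v|-|u|)}.$$
At most $(i+1)^{d-1}$ letters have size $i$. For a given $u$, at most $(i+1)^{d-1}$ letters $v>u$ have $|v|-|u|=i$. Moreover $\sum_{i\ge1}(i+1)^{d-1}e^{-\gamma i}=O(\gamma^{-d})$ uniformly in $\gamma>0$. So for $\alpha\le2$ the inner sum is $O((j\alpha\beta)^{-d})$.

Take $\Lambda=(n\ell)^{d/(2d+1)}$, $\alpha=\Lambda/n\le2$ and $\beta=\Lambda/\ell$. Then $(\alpha\beta)^{-d}=\Lambda$, so $\ln D(\ell)=O(\Lambda)$. Choose $r$ with $n\le2^r<2n$. Summing a geometric series gives
$$\sum_{i=0}^r\ln D(2^i)=O\bigl(n^{2d/(2d+1)}\bigr).\tag{1}$$

*Construction.* Code a realization of a given history by a walk $z_0,\dots,z_{2^r}$ on $n$ positions, adding idle steps as needed. We build words $x_t$ such that $\tau(x_s,x_t)=\tau(z_s,z_t)$ for every dyadic interval $[s,t]$. The intervals of length one then show that $(x_t)$ is an equivalent walk.

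Let $x_0$ be blank, and let $x_{2^r}$ be $z_{2^r}$ sorted in a fixed total order. Suppose $x_s$ and $x_t$ are built, and let $h$ be the midpoint of $[s,t]$. Consider the multisets of triples $(u,v,w)$ whose three projections on two coordinates are
$$\tau(z_s,z_h),\qquad\tau(z_h,z_t),\qquad\tau(z_s,z_t).$$
The words $z_s,z_h,z_t$ provide one. Choose one with the fewest distinct triples, and call it $\mu$. Ties are broken by a rule that depends only on the three projections.

For each $(u,w)$, consider the positions holding $u$ in $x_s$ and $w$ in $x_t$. Fill them from left to right with $\mu(u,v,w)$ copies of each letter $v$, in the fixed order. This defines $x_h$, and both halves of the interval have the required pair type.

*Cardinality.* A pair type is determined by its moving part and the multiset of either word. So $x_h$ is determined by $x_s$, $x_t$ and the moving parts of the two halves. Following the bisection down to a given time, we see that over all histories at most
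$$(2^r+1)\,D(2^r)\prod_{i<r}D(2^i)^2$$
words occur. Erasing their blanks gives a safe filter, and (1) bounds its cardinality.

*Runs.* Every triple of $\mu$ satisfies $u\le v\le w$. Let $S$ be the set of those with $u<w$. We claim that $|S|\le3\log_2D(t-s)$.

For a subset of $S$, the projection on $(u,w)$ is its own moving part, and it gives the multisets of first and last letters. Thus the three moving parts determine all three projections of the subset. If $2^{|S|}>D(t-s)^3$, two distinct subsets $S_1,S_2$ have the same projections. After removing their intersection, they are disjoint and, having equal cardinalities, both nonempty. Subtract $\min_{S_1}\mu$ from the multiplicities on $S_1$ and add it to those on $S_2$. This preserves the projections and removes a triple, against the choice of $\mu$. The claim follows.

Call $i$ a *cut* of $x$ if $x[i]\ne x[i+1]$. A cut of $x_h$ is a cut of $x_s$, a cut of $x_t$, or the last position given to a triple of $S$. The word $x_0$ has no cut. The word $x_{2^r}$ has at most $\log_2D(2^r)$ cuts, since each set of its nonblank letters $v$ gives a different multiset of pairs $(\bot,v)$. Summing along the bisection and using (1) bounds the cuts of every $x_t$. Erasing blanks does not increase the number of runs. ∎

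### 4.3 Arbitrary alphabets

Accepting all words costs $\ln q$ per position, on an alphabet of $q$ letters. For $q\le n$ we reduce this to about $\ln^+(q^2/n)$, where $\ln^+=\max(0,\ln)$. This saving is what makes the exponent $4$ exact.

**Proposition 9.** *Let $n$ be large, $1\le K\le n$ and $q=|Q|\le n$. In each case below, there is a set $W\subseteq Q^K$ such that every walk of at most $n$ steps is equivalent to a walk in $W$, and:*

*(a) if $q\le n^{1/3}$, then $\ln|W|=O(n^{5/6}\ln n)$;*

*(b) in general, $\ln|W|\le K\ln^+(q^2/n)+O(K\ln\ln n+n/\ln^4n)$.*

*The constants are absolute.*

*Proof.* Divide the walk into $B$ phases of at most $\lceil n/B\rceil$ steps. Let $\tau_j$ be the pair type of the two ends of phase $j$. We build words $y_0,\dots,y_B$, with $y_0$ blank and $\tau(y_{j-1},y_j)=\tau_j$, and join them by the exchange property.

Each word of the resulting walk differs from some $y_j$ in at most $\lceil n/B\rceil$ positions. It therefore suffices to count the possible $y_j$, and to add $O((n/B)\ln n)$ to the logarithm.

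(a) Take $B=\lceil n^{1/6}\rceil$, and derive $y_j$ from $y_{j-1}$ and $\tau_j$ by any fixed rule. There are at most $(B+1)(n+1)^{Bq^2}$ possible words $y_j$.

(b) Take $B=\lceil\ln^5n\rceil$. If $q>n/B^4$, then $\ln q\le\ln(q^2/n)+4\ln B$ and $W=Q^K$ suffices. Otherwise set
$$s=\Bigl\lfloor\frac n{qB^4}\Bigr\rfloor\ge1,\qquad\Delta=\Bigl\lceil\frac{3q\ln n}s\Bigr\rceil\le1+6B^4\,\frac{q^2}n\ln n.$$

*Lists.* Give each position a list of $\Delta$ letters, so that for any $s$ positions and any $s$ letters, one of these letters is in the list of one of these positions. This is a disperser, obtained by the standard random construction [14]. Independent uniform choices fail with probability at most $n^{2s}e^{-s^2\Delta/q}\le n^{-s}<1$. The lists are fixed once, for all walks.

*Construction.* Call a pair $(u,v)$, possibly with $u=v$, *heavy* in phase $j$ if its multiplicity in $\tau_j$ is at least $B^2$, and *light* otherwise. The positions holding $u$ in $y_{j-1}$ must receive $\tau_j(u,v)$ copies of each $v$. For each $u$ we meet these demands in three stages.

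1. While some unassigned position has in its list a letter with an unmet light demand, give it that letter.
2. Meet the remaining light demands arbitrarily. Call these assignments *exceptions*.
3. Fill the remaining positions from left to right, meeting the heavy demands one letter after another.

When stage 1 stops, either fewer than $s$ positions are unassigned, or fewer than $s$ letters have an unmet light demand. In both cases stage 2 makes fewer than $sB^2$ exceptions. Over all phases and letters there are at most $Bq\cdot sB^2\le n/B$ exceptions. There are also at most $B\cdot K/B^2\le n/B$ heavy pairs in all.

*Cardinality.* Describe $y_j$ by $j$ and the following data on phases $1,\dots,j$:

- for each exception, its phase, position and letter;
- for each heavy pair $(u,v)$ of each phase, the phase, the pair and the first position it received;
- for each position, the last phase in which it was assigned at stage 1, if any, and the index in its list of the letter it then received.

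These data determine $y_j$. Indeed, we know the letter of a position $i$ just after its last assignment at stage 1 or 2. If there is no such assignment, we start from the blank at time zero. In every later phase, $i$ is assigned at stage 3. If it holds $u$, it then receives the letter $v$ whose heavy pair $(u,v)$ has the largest first position not exceeding $i$.

The first two items have $\exp(O((n/B)\ln n))$ possible values. The third has at most $(1+B\Delta)^K$, and $\ln(1+B\Delta)\le\ln^+(q^2/n)+O(\ln\ln n)$. ∎

### 4.4 Adding a level

**Proposition 10.** *Let $p\ge2$, $q_m=U_{p,d}(m)+1$ and $\varphi(y)=\min(y,\,y^2/\ln n)$. Then*
$$\ln U_{p+1,d}(n)\le(1+o(1))\,n\max_{m\le n,\ q_m>n^{1/3}}\frac{\varphi(\ln q_m)}m+O\Bigl(\frac n{\ln^2n}\Bigr).$$

*Proof.* Fix an optimal safe filter $F_m$ of $\Pi(p,d)$ for each size bound $m$. Take any realization of a history of $\Pi(p+1,d)$. Each component follows a history of $\Pi(p,d)$. If its final size is $m$, replace its path by a realization of that history in $F_m$. Then order the components by final size. We still have a realization of the original history.

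Let $K_m$ be the number of components of final size $m$, so that $\sum_m mK_m<n$. When $K_m>0$, these components form a walk of at most $n$ steps over $F_m\cup\{\bot\}$. Replace it by an equivalent walk in a set $W_m$ chosen as follows.

- If $q_m\le n^{1/3}$, use Proposition 9(a).
- If $n^{1/3}<q_m\le n$, use Proposition 9(b). With $y=\ln q_m$, we have $2y-\ln n\le y^2/\ln n=\varphi(y)$ and $\varphi(y)\ge(\ln n)/9$. Hence $\ln|W_m|\le(1+o(1))K_m\varphi(y)+O(n/\ln^4n)$, uniformly in $m$.
- If $q_m>n$, take all words. Then $\ln|W_m|=K_m\varphi(\ln q_m)$.

Concatenate the words of the $W_m$, erase the blanks, and take the union over all sequences $(K_m)$. This gives a safe filter.

There are at most $ne^{c\sqrt n}$ such sequences. Since $q_m\ge M_{p,d}(m)\ge P(m-1)$, the first two cases concern only $O(\ln^2n)$ values of $m$. The additive errors therefore total $O(n/\ln^2n)$, and the bound follows from $\sum_m mK_m<n$. ∎

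## 5 Algorithms

For height two, Proposition 8 gives a very simple test. Let $C_d$ be a constant for which its trees have at most $C_d\,n^{2d/(2d+1)}$ runs.

> **function** Accept$(x,n)$
>
> count the runs in the word of components of $x$;
>
> **return** True iff there are at most $C_d\,n^{2d/(2d+1)}$.

### 5.1 Complexity

**Corollary 1.** *In $\Pi(2,d)$, Accept is safe, runs in linear time and accepts $\exp(O(n^{2d/(2d+1)}\ln n))$ trees. For $d\ge2$, every safe filter accepts a tree with $\Omega(n^{2d/(2d+1)})$ runs.*

*Proof.* The accepted trees include the filter of Proposition 8. A run is described by a letter and a length, hence in at most $n^{d+1}$ ways.

For the last claim, take the all-ones matrix in Proposition 4, with the largest $s$ such that $4ds^{2d+1}\le n$. The two ends of a realization show $s^{2d}$ distinct pairs of letters. One of them thus has at least $s^{2d}/2$ runs. ∎

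The number of runs can be updated in constant time after a unit extension, by inspecting the two neighbours of the modified component.

### 5.2 Applications

A safe filter assumes that the configurator can backtrack over the place of an extension, and can insert a component anywhere among its siblings. Both assumptions are necessary for a subexponential bound.

**Proposition 11.** *Let $p\ge3$, or $p=2$ and $d\ge2$. A filter $F$ has at least $2^{\lfloor(n-1)/3\rfloor}$ trees in each of the following cases.*

*(a) $F$ contains the one-node tree, and for every edge $(x,y)$ of $G_n$ with $x\in F$, some unit extension of $x$ isomorphic to $y$ is in $F$.*

*(b) Every history has a realization in $F$ that appends each new component at the end of the word.*

*Proof.* Some component $e$ of size two has two nonisomorphic unit extensions $e'$ and $e''$. Fix a word of length $K=\lfloor(n-1)/3\rfloor$ over their classes. We show that it is the word of classes of an accepted tree.

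In case (a), create $K$ one-node components. Request that one of them become $e$. It is then the only component of size two, so we can request that it become $e'$ or $e''$, as the word prescribes at its position. Do this $K$ times.

In case (b), take the history that creates the components in the order of the word, completing each before creating the next. ∎

## 6 Counting T-trees

For $p\ge2$ there are $\exp(\Theta(n))$ T-trees of size at most $n$. To express the other counts, we set, for $\delta\ge1$,
$$g_{2,\delta}(n)=n^{\delta/(\delta+1)},\qquad g_{p,\delta}(n)=\frac n{(\ln_{p-2}n)^{1/\delta}}\quad(p\ge3).$$

**Proposition 12.** *Let $w,w'$ be nondecreasing integer functions with $w'(1+Km)\ge\binom{w(m)}K$ whenever $1\le K\le w(m)$.*

*(a) If $\ln w=\Omega(g_{2,\delta})$, then $\ln w'=\Omega(g_{3,\delta})$.*

*(b) If $p\ge3$, $\kappa>0$ and $\ln w\ge(\kappa-o(1))g_{p,\delta}$, then $\ln w'\ge(\kappa-o(1))g_{p+1,\delta}$.*

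*Proof.* With $K=\lfloor(n-1)/m\rfloor$ and $w(m)\ge n$, we have $\ln w'(n)\ge K(\ln w(m)-\ln n)$.

For (a), take $m=\lceil C(\ln n)^{(\delta+1)/\delta}\rceil$, with $C$ large enough that $w(m)\ge n^2$.

For (b), take $m=\lceil\ln n\,(\ln\ln n)^2\rceil$. Then $\ln n=o(g_{p,\delta}(m))$ and $\ln_{p-2}m\sim\ln_{p-1}n$. ∎

### 6.1 Number of canonical T-trees

Pach, Pluhár, Pongrácz and Szabó [11] prove that, for fixed $p\ge3$, the logarithm of the number of unlabelled rooted trees of depth $p$ with $n$ nodes is asymptotic to $\frac{\pi^2}6\,n/\ln_{p-2}n$. Including smaller sizes and depths does not change this estimate, so
$$\ln M_{p,1}(n)\sim\frac{\pi^2}6\,g_{p,1}(n)\qquad(p\ge3).\tag{2}$$
For general $d$, a standard generating function estimate is enough for our comparison.

**Proposition 13.** *For $p\ge2$ and $d\ge1$, $\ln M_{p,d}(n)=\Theta(g_{p,d}(n))$.*

*Proof.* The subsets of $\{0,\dots,s-1\}^d$ give $2^{s^d}$ classes of $\Pi(2,d)$, of size $O(s^{d+1})$. Also $M_{p+1,d}(1+Km)\ge\binom{M_{p,d}(m)}K$. Proposition 12 gives the lower bounds.

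Let $Z_p(\alpha)=\sum_a e^{-\alpha|a|}$, summed over all classes of $\Pi(p,d)$. Then
$$\ln M_{p,d}(n)\le\alpha n+\ln Z_p(\alpha),\qquad\ln Z_{p+1}(\alpha)\le\sum_{j\ge1}\frac{Z_p(j\alpha)}j\le\frac{Z_p(\alpha)}{1-e^{-\alpha}}.$$
Since $Z_1(\alpha)=O(\alpha^{-d})$ for all $\alpha>0$, the middle sum gives $\ln Z_2(\alpha)\le O(\alpha^{-d})$. By induction, $\ln_{p-1}Z_p(\alpha)=O(\alpha^{-d})$ as $\alpha\to0$.

For $p=2$, take $\alpha=n^{-1/(d+1)}$. For $p\ge3$, take $\alpha=C(\ln_{p-2}n)^{-1/d}$, with $C$ large enough that $\ln Z_p(\alpha)\le\sqrt n$. ∎

### 6.2 Number of T-trees in an optimal safe filter

**Theorem 1.** *Fix $p$ and $d$, and let $n\to\infty$.*

*(a) If $p=1$ or $(p,d)=(2,1)$, then $U_{p,d}(n)=M_{p,d}(n)$.*

*(b) If $p\ge3$, then*
$$\ln U_{p,1}(n)\sim\frac{2\pi^2}3\,\frac n{\ln_{p-2}n},\qquad\text{that is,}\qquad U_{p,1}(n)=M_{p,1}(n)^{4+o(1)}.$$

*(c) If $p\ge2$ and $d\ge2$, then*
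$$\ln U_{p,d}(n)=\Theta(g_{p,2d}(n))=\Theta(\ln M_{p,2d}(n)).$$

*In (b) and (c), the lower bound already holds for the number of trees that a safe filter accepts in a single class.*

*Proof.* For $p=1$ each class has one tree. The rest of (a) is Proposition 7.

*Lower bounds.* Fix $R$, and let $w_p(n)$ be the largest width of a ladder of length $R$ and size at most $n$ in $\Pi(p,d)$, or $0$ if there is none. By Proposition 6, Proposition 12 applies to $w_p$ and $w_{p+1}$.

For $d\ge2$, take $R=1$. Proposition 4 gives $\ln w_2=\Omega(g_{2,2d})$, and hence $\ln w_p=\Omega(g_{p,2d})$ for all $p\ge2$. Proposition 2 concludes.

For $d=1$, apply Proposition 5 with
$$m=\Bigl\lceil\frac{\ln^2n}{(c-\varepsilon)^2}\Bigr\rceil,\qquad K=\Bigl\lfloor\frac{n-1}{(1+\varepsilon)m}\Bigr\rfloor.$$
The ladder has size at most $n$, and $\ln K!\sim\frac{(c-\varepsilon)^2}{1+\varepsilon}\cdot\frac n{\ln n}$. As $\varepsilon$ is arbitrary, $\ln w_3\ge(c^2-o(1))g_{3,1}$. Propositions 12(b) and 2 then give, for all $p\ge3$,
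$$\ln U_{p,1}\ge\frac R{R+1}\,(c^2-o(1))\,g_{p,1}.$$
This holds for every $R$, and $c^2=2\pi^2/3$.

*Upper bounds.* We apply Proposition 10. In its maximum, $\ln q_m>(\ln n)/3$, so $m$ tends to infinity with $n$.

For $d=1$ and height two, Proposition 7 gives $\ln q_m\le(c+o(1))\sqrt m$. Thus
$$\frac{\varphi(\ln q_m)}m\le\frac{\ln^2q_m}{m\ln n}\le\frac{c^2+o(1)}{\ln n},$$
which is the bound for $U_{3,1}$.

For $d\ge2$ and height two, Proposition 8 gives the bound for $U_{2,d}$, so $\ln q_m=O(m^{2d/(2d+1)})$. In the maximum, $m=\Omega((\ln n)^{(2d+1)/(2d)})$, and therefore $(\ln q_m)/m=O((\ln n)^{-1/(2d)})$. This is the bound for $U_{3,d}$.

Finally, suppose $p\ge3$ and $\ln U_{p,d}\le(\kappa+o(1))g_{p,\delta}$. Since $g_{p,\delta}(m)=o(m)$, the maximum involves only $m\ge\ln n$ for large $n$. There $(\ln q_m)/m\le(\kappa+o(1))(\ln_{p-1}n)^{-1/\delta}$, so $\ln U_{p+1,d}\le(\kappa+o(1))g_{p+1,\delta}$.

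The comparisons with $M$ follow from (2) and Proposition 13. ∎

| $(p,d)$ | canonical trees, $\ln M$ | best safe filter, $\ln U$ |
|---|---|---|
| $(2,1)$ | $\sim c\sqrt n$ | $\sim c\sqrt n$ |
| $(2,2)$ | $\Theta(n^{2/3})$ | $\Theta(n^{4/5})$ |
| $(2,3)$ | $\Theta(n^{3/4})$ | $\Theta(n^{6/7})$ |
| $(3,1)$ | $\sim\frac{\pi^2}6\,n/\ln n$ | $\sim\frac{2\pi^2}3\,n/\ln n$ |
| $(3,2)$ | $\Theta(n/(\ln n)^{1/2})$ | $\Theta(n/(\ln n)^{1/4})$ |
| $(4,1)$ | $\sim\frac{\pi^2}6\,n/\ln\ln n$ | $\sim\frac{2\pi^2}3\,n/\ln\ln n$ |

**Table 1.** The counts for small $p$ and $d$. Without filtering, the logarithm is $\Theta(n)$ in every row.

### 6.3 Bounded cardinalities

The $k$-connected T-trees counted in [5] are the trees of $\Pi(p,1)$ with at most $k$ children per node, and no other bound on size. Definition 2 and Propositions 1 and 2 apply unchanged to their state graph. Call the *redundancy* of a filter the largest number of trees it accepts in one class.

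**Corollary 2.** *Fix $p\ge3$ and let $k\to\infty$. The least redundancy of a safe filter for $k$-connected T-trees is $(k!)^{(1+o(1))k^{p-3}}$. This estimate is attained by sorting only the children of the objects of type $T_{p-2}$.*

*Proof.* This filter is safe: in any realization, replace the path of each sub-tree rooted at type $T_{p-2}$ by the sorted realization of Proposition 7. Within a class, an accepted tree is determined by the orders chosen at depths $0,\dots,p-3$. The redundancy is thus at most $(k!)^{1+k+\dots+k^{p-3}}$.

Conversely, fix $R$. Apply Proposition 5 with $K=k$ and a suitable $m=\Theta(\ln^2k)$, then apply Proposition 6 with $K=k$, $p-3$ times. For large $k$, all the trees involved are $k$-connected. The initial width is $k!$, and each added level turns a width $w$ into at least $(w/k)^k$. The final width is therefore at least $(k!)^{(1-o(1))k^{p-3}}$. Proposition 2 concludes, since $R$ is arbitrary. ∎

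## 7 Conclusion

Among the problems $\Pi(p,d)$, a filter on intermediate trees can keep one tree per class for all $n$, and suit every complete invariant procedure, only when $p=1$ or $(p,d)=(2,1)$. In the other cases, independence from the procedure raises the number of trees to the power $4+o(1)$ when there is one leaf type. When there are several, it acts as a doubling of their number. These bounds are attained, and they remain subexponential in $n$.

Our optimal filters come with no efficient membership test, apart from the cases of Theorem 1(a). At height two, counting runs loses only a logarithmic factor in the exponent. We leave open whether polynomial time tests can reach the bounds of Theorem 1 at every height.
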